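\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumptionA}{Assumption A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ihat}{\hat I}

\title{Consistent Conditional Mutual Information Estimation for Mixed Continuous-Categorical Variables: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor estimators of conditional mutual information (CMI) serve as test statistics for conditional independence in mixed-type data. Popescu, Gerhardus and Runge state that their estimator is $L^1$- and $L^2$-consistent, and derive this from an analysis of Mesner and Shalizi. We give a short direct proof from two lemmas, which treats discrete, continuous and mixture variables alike. The original statement needs a correction: there is a density on the unit cube with CMI zero for which the mean of the estimator tends to infinity. We therefore assume that at least one of $I(X;Z)$ and $I(Y;Z)$ is finite. In return, we need no bounded ranges, no bounded density ratio, and no condition on the number $k$ of neighbors beyond $k\to\infty$ and $k/n\to0$. The original claim that the variance vanishes is proved without any added assumption.
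\end{abstract}

\section{Introduction}

The conditional mutual information $I(X;Y|Z)$ vanishes exactly when $X$ and $Y$ are independent given $Z$. Its $k$-nearest-neighbor ($k$-NN) estimators are therefore used in causal discovery, where the data often have both numeric and categorical components. For such data, \citet{pgr} (PGR) propose the estimator MS$_{0-\infty}$, which places points from different categories at infinite distance. Assuming finitely many categories and bounded numeric components, their Theorem~2 asserts $L^1$-consistency. Their Theorem~3 asserts $L^2$-consistency, displayed as vanishing variance, if also $(k\log n)^2/n\to0$. Both proofs compare MS$_{0-\infty}$ with the estimator of \citet{ms} and then invoke the theorems of that paper, where most of the work lies.

In this work, we prove consistency directly. One estimate for uniform order statistics replaces all neighbor counts by probabilities of balls, and dominated convergence then identifies the limit.

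We do not prove the consistency statement verbatim, because it is false. It remains false if one adds all hypotheses of \citet{ms} and a joint Lebesgue density. We instead prove it under the added condition that $I(X;Z)$ or $I(Y;Z)$ is finite, which holds in every model that PGR simulate. We thus contribute (1) a short, self-contained proof of $L^1$- and $L^2$-consistency under this condition, (2) a short proof of the variance statement for every distribution, and (3) two counterexamples showing that the condition cannot simply be omitted.

\section{Background and related work}

We fix notation, recall the estimator, and review the existing proofs. Theorem numbers and hypotheses of other papers refer to their arXiv versions.

\subsection{Preliminaries}

Let $W=(X,Y,Z)$ take values in $\mathcal W=\mathbb R^d\times\mathcal C$, where $d\ge0$ is the number of numeric components and the finite set $\mathcal C$ holds the values of the non-numeric ones. Points with the same non-numeric part form a \emph{cluster}. The distance $\|w-w'\|$ is the $L^\infty$-distance within a cluster and is $\infty$ between clusters. We write $B(w,r)$ for the closed ball of radius $r\in[0,\infty]$.

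The same definitions apply to each subvector $S$ of $W$, and a ball in a product space is the product of the balls of the same radius in the factors. With $w_S$ the $S$-part of $w$, put
\[
P_S(w,r)=\mathbb P(\|S-w_S\|\le r).
\]
For real random variables, $\|\cdot\|_2$ is the $L^2$-norm.

Mutual information is the Kullback--Leibler divergence $I(X;Z)=D(P_{XZ}\,\|\,P_X\times P_Z)$. Recall that $D(P\|Q)$ is finite if and only if $f=dP/dQ$ exists and $\log f\in L^1(P)$, and then equals $\int\log f\,dP$. CMI satisfies the chain rule \citep{gray}
\begin{equation}\label{eq:chain}
I(X;YZ)=I(X;Z)+I(X;Y|Z).
\end{equation}

\subsection{CMI estimation with the $0-\infty$ distance}

\textbf{MS$_{0-\infty}$ estimator} This estimator descends from those of \citet{ksg}, \citet{fp} and \citet{ms}. Let $W_1,W_2,\ldots$ be iid copies of $W$ and let $1\le k<n$. Among the first $n$ points, let $\rho_i$ be the $k$-th smallest of the distances $\|W_j-W_i\|$, $j\ne i$, and let $k_{S,i}=|\{j\ne i:\|S_j-S_i\|\le\rho_i\}|$. Then
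\[
\Ihat=\frac1n\sum_{i=1}^n\xi_i,\qquad
\xi_i=g(k_{XYZ,i})+g(k_{Z,i})-g(k_{XZ,i})-g(k_{YZ,i}),
\]
where $g$ is the digamma function $\psi$ if $k_{XYZ,i}=k$, and $g=\log$ otherwise.\footnote{If the cluster of $W_i$ has at most $k$ sample points, then $\rho_i=\infty$ and $\xi_i=0$. Our proofs include this case. For $k/n\to0$ its probability is exponentially small in $n$, so any other convention with $\xi_i=O(\log n)$ gives the same limits.} The \emph{$k$-NN limit} is $n\to\infty$ with $k=k_n\to\infty$ and $k/n\to0$.

All four counts lie between $k$ and $n-1$, and both choices of $g$ satisfy
\begin{equation}\label{eq:g}
\psi(j)\le g(j)\le\psi(j+1)=\psi(j)+1/j .
\end{equation}
Since $g(k_{Z,i})-g(k_{YZ,i})$ and $g(k_{XZ,i})-g(k_{XYZ,i})$ both lie in $[0,\psi(n)-\psi(1)]$, we have
\begin{equation}\label{eq:L}
|\xi_i|\le L_n:=1+\log n .
\end{equation}

\subsection{Existing consistency proofs}

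\textbf{GKOV proof for mutual information} \citet{gkov} partition the space into atoms, non-atoms and a null set, and estimate the bias separately on each part. They bound the variance by the Efron--Stein inequality, with a case analysis of how the removal of one point changes the local estimates. \citet{ravk} extend this scheme to a class of divergences that includes CMI.

\textbf{MS and PGR proofs for CMI} \citet{ms} use the same partition. Their Theorem~3.1 claims asymptotic unbiasedness if $dP_{XY|Z}/d(P_{X|Z}\times P_{Y|Z})$ is bounded and the atoms are nowhere dense, and their Theorem~3.2 treats the variance. PGR transfer these claims to $\Ihat$ by rescaling the data into the unit cube, where the two estimators agree with high probability.

\textbf{Proofs for differential entropy} Closest to our method is the analysis of the Kozachenko--Leonenko estimator by \citet{bd} and \citet{dg}. They split it into a distribution-free term and a log-ratio of ball masses, and dominate the latter by maximal functions. We adopt this plan. Maximal inequalities for a general pair of measures also enter the nearest-neighbor analysis of \citet{jgh}. Our Lemma~\ref{lem:ratio} is a version of these arguments; for a martingale analogue, see \citet{barron}.

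\section{Proposed proof}

We first explain what makes the existing proofs long. We then define the quantity that our proof works with and state the results.

\subsection{Motivation: Problems of the existing proofs}

There are three difficulties. First, the radius $\rho_i$ depends on the points being counted. The law of the counts given $\rho_i$ is affected by atoms and ties, which leads to case distinctions. Second, one sample point can enter a large number of marginal counts, which complicates the variance analysis. Third, the ratio of four ball probabilities that $\xi_i$ approximates is not a ratio of two fixed measures of one ball. It need not converge to the conditional Radon--Nikodym derivative.

\subsection{Definition and intuition of the population log-ratio}

For all $w$ and $r\in[0,\infty]$ with $P_{XYZ}(w,r)>0$, define
\[
\Lambda(w,r)=\log\frac{P_{XYZ}(w,r)\,P_Z(w,r)}{P_{XZ}(w,r)\,P_{YZ}(w,r)},
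\qquad\text{and put}\quad\Lambda_i=\Lambda(W_i,\rho_i).
\]
We compare counts with probabilities \emph{simultaneously for all radii} that capture at least $k$ points. It is then irrelevant how $\rho_i$ was chosen, which removes the first difficulty. The second disappears because $\Lambda_i$ contains no counts. For the third, we use the following form of the chain rule, with arguments $(w,r)$ omitted:
\begin{equation}\label{eq:split}
\Lambda=\log\frac{P_{XYZ}}{P_X\,P_{YZ}}-\log\frac{P_{XZ}}{P_X\,P_Z}.
\end{equation}
Each term on the right does compare two fixed probability measures on one ball.

\subsection{Theoretical guarantees}

The results rest on two lemmas. Complete proofs are in the Supplementary Material (SM).

\begin{lemma}\label{lem:count}
For every law of $W$ and all $1\le k<n$, the variable $\Lambda_i$ is almost surely defined, and $\|\xi_i-\Lambda_i\|_2\le16/\sqrt k$.
\end{lemma}

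\noindent\textit{Proof sketch.} The probability of a ball that holds $j$ sample points lies between the $j$-th and $(j+1)$-th uniform order statistics. Their logarithms are partial sums of independent variables, so Doob's inequality controls all $j\ge k$ at once.

\begin{lemma}\label{lem:ratio}
Let $P,Q$ be probability measures on $\mathcal W$ with $D(P\|Q)<\infty$, and let $f=dP/dQ$. For the radii $r\in[0,\infty]$ with $P(B(w,r))>0$, put
\[
\ell(w,r)=\log\frac{P(B(w,r))}{Q(B(w,r))}.
\]
Then $\ell(w,r)\to\log f(w)$ as $r\to0$ for $P$-almost every $w$, and $\sup_r|\ell(\cdot,r)|\in L^1(P)$.
\end{lemma}

The following assumption lets us apply Lemma~\ref{lem:ratio} to both terms of eq.~\eqref{eq:split}, after exchanging $X$ and $Y$ if necessary.

\begin{assumptionA}
$I(X;Y|Z)<\infty$ and $\min\{I(X;Z),\,I(Y;Z)\}<\infty$.
\end{assumptionA}

The first condition is implicit in any claim of $L^1$-consistency. The second is our addition. It holds, for example, in each of the following cases:
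\begin{itemize}
\item one of $X,Y,Z$ is categorical, or discrete with finite entropy;
\item $(X,Z)$ has a bounded density with respect to a product of probability measures, as for a bounded Lebesgue density on a bounded range;
\item $X$ is a square-integrable function of $Z$ plus independent non-degenerate Gaussian noise.
\end{itemize}

\begin{theorem}\label{thm:main}
Under Assumption A, the estimator is $L^1$- and $L^2$-consistent in the $k$-NN limit:
\[
\lim_{n\to\infty}\E\big[\,|\Ihat-I(X;Y|Z)|^q\,\big]=0\qquad\text{for }q=1,2.
\]
\end{theorem}

This gives the conclusions of both theorems of PGR. Their variance statement is also true without Assumption~A.

\begin{theorem}\label{thm:var}
For every law of $W$ and all $1\le k<n$,
\[
\sqrt{\Var\Ihat}\le\frac{16}{\sqrt k}+\frac{\sqrt2\,(2^{d+1}k+1)\,L_n}{\sqrt n}.
\]
In particular, if $k\to\infty$ and $(k\log n)^2/n\to0$, then $\Var\Ihat\to0$.
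\end{theorem}

By Lemma~\ref{lem:count}, $\E\Ihat-\E\Lambda_1\to0$. Hence, for such $k$ and any law with finite CMI, $L^1$-consistency and $L^2$-consistency are each equivalent to $\E\Lambda_1\to I(X;Y|Z)$.

\section{Evaluation of the added assumption}\label{sec:examples}

Strong dependence is known to bias $k$-NN estimates of mutual information at finite sample sizes \citep{gvg} and for laws that change with $n$ \citep{gw}. Here we show that strong dependence on $Z$ can make the CMI estimator inconsistent for a fixed law.

\medskip\noindent\textbf{Setup} We consider two models with scalar numeric $X,Y,Z$.

\underline{``Deterministic confounder''}: $Z$ is uniform on $(0,1)$ and $X=Y=2Z$.

\underline{``Confounder with a joint density''}: Put $m_j=2^{4^j}$ and $\delta_j=2^{-j}/(12m_j)$. Draw $J\ge1$ with $\mathbb P(J=j)=2^{-j}$, and then $K$ uniformly from $\{0,\ldots,m_J-1\}$. With $V_1,V_2,V_3$ uniform on $(0,1)$ and independent of each other and of $(J,K)$, set
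\[
X=2^{-J}+\delta_J(3K+V_1),\qquad
Y=2^{-J}+\delta_J(3K+V_2),\qquad
Z=2^{-J}+\delta_J\,\frac{K+V_3}{m_J}.
\]
This law has a Lebesgue density on $(0,1)^3$, and $Z$ determines $(J,K)$.

In both models $X$ and $Y$ are independent given $Z$, so $I(X;Y|Z)=0$ and the conditional Radon--Nikodym derivative equals $1$. There is one cluster, there are no atoms, and every component is bounded and has a density. Both models thus meet the stated assumptions of PGR and of Theorem~3.1 of \citet{ms}. For numeric data, the estimator of the latter paper is $\max\{\Ihat,0\}$.

\medskip\noindent\textbf{Results} The claimed convergence to the CMI fails for both estimators.

\begin{proposition}\label{prop:false}
In the $k$-NN limit, $\Ihat\to\log2$ in $L^2$ in the first model, and $\E\Ihat\to\infty$ in the second.
\end{proposition}

The second model shows that excluding deterministic relations does not repair the original statement.

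\section{Discussion and Conclusion}

Consistency of MS$_{0-\infty}$ follows from one estimate for order statistics and from dominated convergence. The proof needs no second estimator, no partition into atoms and non-atoms, no conditional laws of the counts, and no analysis of the dependence between the local estimates. Taking $Z$ constant, it also gives $L^2$-consistency of the mutual information estimator for every law with $I(X;Y)<\infty$.

Assumption~A is sufficient but not necessary. It enters only through the limit and the bound in eq.~\eqref{eq:dom} of the SM, so the proof applies to any law for which these hold. An example is a continuous $X=Y=Z$, where $\Lambda=0$. We leave open a description of all consistent laws in terms of information quantities alone.

\appendix
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

We use the classical maximal inequality and differentiation theorem for measures \citep{bes,wz}. For probability measures $\mu,\nu$ on $\mathcal W$, $t>0$ and $h\in L^1(\mu)$, they read
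\begin{gather}
\mu\{w:\ \nu(B(w,r))>t\,\mu(B(w,r))\text{ for some }r\}\le2^d/t,\label{eq:max}\\
\lim_{r\downarrow0}\frac1{\mu(B(w,r))}\int_{B(w,r)}h\,d\mu=h(w)\quad\text{for $\mu$-almost every }w.\label{eq:diff}
\end{gather}
For completeness, Sec.~\ref{sec:classical} recalls their short proofs.

\subsection{Consistency}

\textbf{Proof of Lemma~\ref{lem:count}.}
Fix $S\in\{XYZ,XZ,YZ,Z\}$ and condition on $W_i=w$. The $n-1$ distances $\|S_j-w_S\|$, $j\ne i$, are iid in $[0,\infty]$ with distribution function $F(r)=P_S(w,r)$. Let $N(r)$ be the number of them that are at most $r$, and put
\[
\Delta=\sup\big\{\,|g(N(r))-\psi(n)-\log F(r)|\ :\ N(r)\ge k,\ g\in\{\psi,\log\}\big\}.
\]
As $\Delta$ is a function of these distances alone, we may compute its law by realizing them as $F^{-1}(U_j)$, with $F^{-1}$ the quantile function and $U_j$ iid uniform on $(0,1)$. Then $N(r)$ counts the $U_j\le F(r)$. With order statistics $U_{(1)}\le\dots\le U_{(n-1)}$ and $U_{(n)}=1$,
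\[
N(r)=j\ge k\quad\Longrightarrow\quad U_{(j)}\le F(r)\le U_{(j+1)} .
\]
The representation of \citet{renyi} states that $-\log U_{(j)}=\sum_{l=j}^{n-1}E_l/l$ for all $j$, with iid standard exponential variables $E_l$. Equivalently,
\[
\psi(n)+\log U_{(j)}=\psi(j)+M_j,\qquad M_j=\sum_{l=j}^{n-1}\frac{1-E_l}{l}.
\]
Thus $N(r)=j\ge k$ implies $\psi(j)+M_j\le\psi(n)+\log F(r)\le\psi(j+1)+M_{j+1}$, and eq.~\eqref{eq:g} gives
\[
\Delta\le\frac1k+\max_{k\le j\le n}|M_j|.
\]
The $M_j$ are partial sums of independent centered variables. By Doob's $L^2$-inequality,
\[
\E\max_{k\le j\le n}M_j^2\le4\,\E M_k^2\le4\sum_{l\ge k}l^{-2}\le8/k .
\]
Hence $\|\Delta\|_2\le4/\sqrt k$ for every $w$. Since $N(\rho_i)=k_{S,i}\ge k$, it follows that $P_S(W_i,\rho_i)>0$ almost surely and
\[
\big\|g(k_{S,i})-\psi(n)-\log P_S(W_i,\rho_i)\big\|_2\le4/\sqrt k .
\]
Combine the four choices of $S$ with their signs in $\xi_i$. The terms $\psi(n)$ cancel. \hfill$\square$

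\medskip\noindent\textbf{Proof of Lemma~\ref{lem:ratio}.}
The limit is eq.~\eqref{eq:diff} with $\mu=Q$ and $h=f$, since $0<f<\infty$ holds $P$-almost everywhere. The radius $r=0$ is allowed only at atoms of $P$, where $\ell(w,0)=\log f(w)$.

Let $s>0$. By eq.~\eqref{eq:max}, we have $P(\inf_r\ell<-s)\le2^de^{-s}$, and the set $A=\{\sup_r\ell>s\}$ has $Q(A)\le2^de^{-s}$. Moreover, $P(A)=\int_Af\,dQ\le P(f>e^{s/2})+e^{s/2}Q(A)$. Therefore
\[
P\big(\sup\nolimits_r|\ell|>s\big)\le P(\log f>s/2)+2^{d+1}e^{-s/2},
\]
which is integrable over $s>0$ because $\log f\in L^1(P)$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Write $I=I(X;Y|Z)$. By symmetry assume $I(X;Z)<\infty$, so that $I(X;YZ)<\infty$ by eq.~\eqref{eq:chain}. Apply Lemma~\ref{lem:ratio} to $(P_{XYZ},\,P_X\times P_{YZ})$ and, on the space of $(X,Z)$, to $(P_{XZ},\,P_X\times P_Z)$. By eq.~\eqref{eq:split}, there are $\lambda,G\in L^1(P_{XYZ})$ such that, for almost every $w$,
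\begin{equation}\label{eq:dom}
\lim_{r\to0}\Lambda(w,r)=\lambda(w),\qquad\sup_r|\Lambda(w,r)|\le G(w),
\end{equation}
and $\E\lambda(W)=I(X;YZ)-I(X;Z)=I$.

Almost surely, every ball of positive radius around $W_1$ has positive probability, and so contains a positive limiting fraction of the sample. Since $k/n\to0$, we get $\rho_1\to0$ almost surely. By Lemma~\ref{lem:count} and exchangeability,
\[
\E|\Ihat-I|\le\frac{16}{\sqrt k}+\E|\Lambda_1-\lambda(W_1)|+\E\Big|\frac1n\sum_{i=1}^n\lambda(W_i)-I\Big| .
\]
The second term tends to zero by dominated convergence, and the third by the $L^1$ law of large numbers. This proves the case $q=1$.

For $q=2$, eqs.~\eqref{eq:L} and \eqref{eq:dom} give
\[
|\Ihat|\le\frac1n\sum_{i=1}^n\min\{G(W_i),L_n\}+\frac1n\sum_{i=1}^n|\xi_i-\Lambda_i| .
\]
The first average has iid terms, mean tending to $\E G(W)$, and variance at most $L_n^2/n\to0$. The second has $L^2$-norm at most $16/\sqrt k$. So the right-hand side converges in $L^2$, and $\Ihat^2$ is uniformly integrable. The convergence $\Ihat\to I$ therefore also holds in $L^2$. \hfill$\square$

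\subsection{Variance for arbitrary laws}

If $u$ and $v$ lie in the cluster of $y$, and in the same one of the $2^d$ closed orthants with vertex $y$, then comparing coordinates gives
\begin{equation}\label{eq:orthant}
\|u-v\|\le\max\{\|u-y\|,\|v-y\|\}.
\end{equation}
We use this in the cone argument of \citet{stone}, which we combine with the Efron--Stein inequality as in the earlier variance proofs.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:var}.}
Clip each $\Lambda_i$ to $[-L_n,L_n]$, and let $H$ be the average of the clipped values. By eq.~\eqref{eq:L}, clipping does not increase $|\xi_i-\Lambda_i|$, so $\|\Ihat-H\|_2\le16/\sqrt k$.

Replace $W_j$ by an independent copy, and let $H^{(j)}$ be the resulting average. Suppose that this increases $\rho_i$, where $i\ne j$. Then, in the original sample, $\|W_i-W_j\|\le\rho_i<\infty$, and $B(W_i,\rho_i)$ contains $W_l$ for at most $k-1$ indices $l\ne i,j$. Among all such $W_i$ in one orthant with vertex $W_j$, take one farthest from $W_j$. By eq.~\eqref{eq:orthant}, its ball contains all the others, so the orthant holds at most $k$ of them.

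Thus at most $2^dk$ radii $\rho_i$ with $i\ne j$ increase. Exchanging the two samples shows that at most $2^dk$ decrease. The $i$-th term of $H$ depends only on $(W_i,\rho_i)$, so $|H-H^{(j)}|\le2L_n(2^{d+1}k+1)/n$. The inequality of \citet{es} gives
\[
\Var H\le\frac12\sum_{j=1}^n\E\big[(H-H^{(j)})^2\big]\le\frac{2L_n^2(2^{d+1}k+1)^2}{n}.
\]
Finally, $\sqrt{\Var\Ihat}\le\|\Ihat-H\|_2+\sqrt{\Var H}$. \hfill$\square$

\subsection{Counterexamples}

\textbf{Proof of Proposition~\ref{prop:false}.}
In the first model,
\[
\Lambda(w,r)=\log\frac{\mathbb P(|Z-z|\le r)}{\mathbb P(|Z-z|\le r/2)}
\]
lies in $[0,\log2]$ and equals $\log2$ for small $r>0$. So eq.~\eqref{eq:dom} holds with $\lambda=G=\log2$, and the proof of Theorem~\ref{thm:main} gives $\Ihat\to\log2$ in $L^2$.

In the second model, call the set of outcomes with $J=j$ \emph{block} $j$. The values of $K$ divide it into $m_j$ \emph{cells}, each of mass $p_j=2^{-j}/m_j$. In each coordinate, block $j$ lies in $[2^{-j},\frac54\,2^{-j}]$ and is more than $2^{-j}/4$ away from all other blocks.

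Fix $w$ in block $j$ and $r>0$, and put $t=P_{XYZ}(w,r)$. We always have $\Lambda(w,r)\ge\log t$, because $P_Z\ge P_{YZ}$ and $P_{XZ}\le1$. If $t<2^{-j}$, then $r<2^{-j}/4$, so none of the four balls meets another block. There are then two cases.
\begin{itemize}
\item Let $r<\delta_j$. The $X$- and $Y$-balls meet only the cell of $w$, so $t\le p_j$. Within this cell the coordinates are independent. If $a,b,c$ are the conditional probabilities of the three coordinate balls, then $P_{XYZ}=p_jabc$, $P_{XZ}=p_jac$, $P_{YZ}=p_jbc$ and $P_Z\ge p_jc$. Hence $\Lambda\ge0$.
\item Let $r\ge\delta_j$. The $Z$-ball contains the whole block and the joint ball contains the cell of $w$, so $P_Z=2^{-j}$ and $t\ge p_j$. For a cell whose index $K$ differs from that of $w$ by $s\ge1$, all $X$- and $Y$-distances to $w$ lie in $((3s-1)\delta_j,(3s+1)\delta_j)$. With at most two exceptions, each cell therefore lies inside the joint ball or misses both the $X$- and the $Y$-ball. Thus $P_{XZ},P_{YZ}\le t+2p_j\le3t$, and $\Lambda\ge\log(2^{-j}/t)-\log9$.
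\end{itemize}

Since $W$ has a density, $T=P_{XYZ}(W_1,\rho_1)$ has the law of $U_{(k)}$ given any value of $W_1$. Hence $T$ is independent of $W_1$, and $\E T=k/n\to0$. The blocks with $2^{-j}\le t$ have total mass at most $2t$, so the bounds above give
\[
\E[\Lambda_1\mid T=t]\ge2t\log t-\log9\ge-3 .
\]
If $1/m_j\le t<1/m_{j-1}$, then $p_j<t<2^{-j}$, and the second case applies throughout block $j$. The bound improves to
\[
\E[\Lambda_1\mid T=t]\ge-3+2^{-j}\log(2^{-j}/t)\ge-3+2^{-j}(4^{j-1}-j)\log2 .
\]
As $t\to0$ we have $j\to\infty$, and the right-hand side tends to infinity. Since $T\to0$ in probability, $\E\Lambda_1\to\infty$. Lemma~\ref{lem:count} now gives $\E\Ihat\to\infty$. \hfill$\square$

\section{The Classical Facts on Ball Averages}\label{sec:classical}

\textbf{Proof of eq.~\eqref{eq:max}.}
We may assume $t\ge1$, so that $r=\infty$ plays no role. Ball masses are right-continuous in $r$, so positive rational radii suffice. By monotone convergence, we may restrict to finitely many such radii and to centers with numeric part in a bounded set. Let $A$ be the resulting set of centers, and give each $w\in A$ a radius $r_w$ for which the inequality in eq.~\eqref{eq:max} holds.

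Repeatedly select the ball of a not yet covered center with largest radius. Two selected centers satisfy $\|u-v\|>\max\{r_u,r_v\}$, so the process stops with a finite cover $B_1,\ldots,B_m$ of $A$. By eq.~\eqref{eq:orthant}, no point lies in more than $2^d$ of these balls. Hence $\mu(A)\le\sum_l\mu(B_l)\le\sum_l\nu(B_l)/t\le2^d/t$. \hfill$\square$

\medskip\noindent\textbf{Proof of eq.~\eqref{eq:diff}.}
The claim holds on the support of $\mu$ for bounded continuous functions $h_0$, and these are dense in $L^1(\mu)$. Apply eq.~\eqref{eq:max} with $d\nu$ proportional to $|h-h_0|\,d\mu$, and Markov's inequality to $|h-h_0|$. The set where the upper limit of the absolute error in eq.~\eqref{eq:diff} exceeds $2\varepsilon$ then has measure at most $(2^d+1)\,\varepsilon^{-1}\int|h-h_0|\,d\mu$, which can be made arbitrarily small. \hfill$\square$

\end{document}
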